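# Pass-Optimal Conical Hull Algorithms for Full-rank Separable Non-negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A separable non-negative matrix is generated by $r$ of its own columns, the anchors. Conical hull algorithms find the anchors one at a time and reread the data for each. We determine how many passes are needed when the anchors are linearly independent and the columns arrive as a stream in worst-case order. With $S$ bits of memory, where $r^C\le S\le 2^r$ for an absolute constant $C$, the answer is $\Theta(\log r/\log\log S)$ for inputs with at most $r^2$ rows, at most $2^r$ columns and $r$-bit entries. For polynomial memory this is $\Theta(\log r/\log\log r)$. The algorithm is deterministic and needs no bound on the condition number. On data with $r$ rows it also tolerates noise that is inverse polynomial in $r$, measured in anchor coordinates. The lower bound holds for randomized algorithms on noise-free data.

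## 1 Introduction

Non-negative Matrix Factorization (NMF) seeks to write $X\in\mathbb R_+^{m\times n}$ as $WH$, with $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$. Geometrically, the columns of $X$ must be enclosed in a cone with $r$ non-negative generators. The problem is NP-hard (Vavasis, 2009), but it becomes tractable when the generators occur in the data (Donoho and Stodden, 2003; Arora et al., 2012).

**Definition 1.1 (Full-rank separability).** *There is a set $A$ of $r$ indices such that the columns $X_A$, called anchors, are linearly independent and $X=X_AH$ for some $H\ge0$.*

The XRAY algorithm of Kumar, Sindhwani and Kambadur (2012) finds such a set by growing a cone one extreme ray at a time. Its authors aimed at very large corpora, and they proposed the streaming setting as future work. We take up the case where the columns are streamed. An algorithm reads them in an adversarial order, possibly several times, keeps $S$ bits between columns, and outputs $A$ after the last pass. Is a new pass really needed for every anchor?

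**Theorem 1.1.** *There is a constant $C$ such that the following holds for all large $r$ and all $r^C\le S\le2^r$. Consider full-rank separable matrices with $r$ anchors, $m\le r^2$, $n\le2^r$ and integer entries below $2^r$. The number of passes necessary and sufficient to find the anchors with $S$ bits of memory is*
$$\Theta\!\left(\frac{\log r}{\log\log S}\right).$$
*The upper bound is attained deterministically in time $\mathrm{poly}(n,S)$. The lower bound holds for randomized algorithms with success probability $2/3$ and unlimited time.*

**Related Work:** XRAY, successive projection (Gillis and Vavasis, 2014) and the anchor finder of Arora et al. (2013) make $r$ sequential selections, each of which scans the data. The linear programs of Arora et al. (2012) and Bittorf et al. (2012) have variables for all columns. Benson et al. (2014), Tepper and Sapiro (2016) and Bakshi et al. (2021) save passes or time by compression, but their memory is at least linear in $n$. Damle and Sun (2017) maximize many random linear functions at once. The number they need depends on the solid angles of the normal cones at the anchors, which can be exponentially small.

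Minimum-volume ellipsoids were brought to separable NMF by Mizutani (2014) and Gillis and Vavasis (2015). Woodruff and Yasuda (2025) approximate such an ellipsoid within $1+\epsilon$ in $O(\epsilon^{-1}\log(n/r))$ passes. Streaming algorithms for general hulls are studied by Chan and Chen (2007) and Blum et al. (2018). We know of no published tight pass bound for separable NMF.

Our rounding step is the online leverage-score rule of Woodruff and Yasuda (2022), with a warm start. Lemma 2.3 is in the spirit of the sunflower lemma and of Füredi's (1983) delta-system method. The lower bound uses the pointer jumping theorem of Chakrabarti, Cormode and McGregor (2008), following the pattern of the set cover reduction of Chakrabarti and Wirth (2016).

**Contributions:**

- We give an algorithm that divides the number of missing anchors by $\sqrt\lambda$ every three passes. Its memory is a fixed polynomial times $\exp(\lambda^{O(1)})$ (Theorem 2.1). Thus $\lambda$ can grow with $r$ while the memory stays polynomial, which yields fewer than logarithmically many passes.
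- For data with $r$ rows and noise $\nu$ below an inverse polynomial threshold, the same algorithm recovers every anchor within $6\nu$ in anchor coordinates.
- We show that $p$ passes require $\Omega(2^\ell/p^3)$ bits once $r\ge(c_0p^8\ell)^{p+1}$, for a constant $c_0$ (Theorem 3.1). The hard matrices are exactly separable and have $O(\log r)$-bit entries.

## 2 Streaming Conical Hull Algorithms

**An informal description:** In the basis of the anchors, the normalized data lie in a simplex, and anchor $i$ uniquely maximizes the $i$-th coordinate. One pass would suffice if we knew these coordinate functions. A *rounding step* supplies a short list of known linear functions such that most coordinates are close to combinations of $\lambda^{O(1)}$ of them.

Trying all such combinations costs $r^{\lambda^{O(1)}}$, which is too much. A *sieve step* therefore builds a graph of bounded degree on the list. When a coordinate is split along the components of this graph, every piece remains nearly non-negative on the data. A coordinate of a simplex is a sum of non-negative linear functions only if they are all multiples of it. Hence some *connected* combination already exposes the anchor. The *detection step* tries all connected combinations, and the *projection step* factors out the anchors found.

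**Model and Notation:** We analyze the near-separable model $X=WH+N$ with $W\in\mathbb R^{r\times r}$ invertible. The columns $h_j$ of $H$ are non-negative and sum to at most 1, and for each $i$ there is an index $a(i)$ with $h_{a(i)}=e_i$. Put
$$x_j=W^{-1}X_j,\qquad \nu=\max_j\|x_j-h_j\|_1 .$$
Definition 1.1 reduces to this model with $\nu=0$. One pass stores a basis of the column space and so identifies $r$ independent rows. Afterwards we divide each non-zero column by its sum and keep only those rows.

Let $\lambda$ be an integer exceeding a large absolute constant, and set
$$\epsilon_2=\lambda^{-3},\quad\epsilon_1=\lambda^{-14},\quad\epsilon_0=\lambda^{-47},\quad\theta=\frac{\epsilon_0^2}{16\lambda},\quad\delta=\frac{\epsilon_0}{16\lambda r},$$
$$L=\frac2{\theta^2},\qquad R=\frac{\lambda L}\theta\Big(\frac3\theta\Big)^L,\qquad \Delta=\lceil\Delta_0(L,R)\rceil ,$$
with $\Delta_0$ as in Lemma 2.3. Then $L=\lambda^{O(1)}$ and $\Delta=\exp(\lambda^{O(1)})$.

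The algorithm maintains selected indices $A$ and column weights $w_j\ge0$. Of the weights it stores only $\sum_jw_j$ and $\sum_jw_jX_jX_j^T$. Let $P$ have full row rank and kernel $\mathrm{span}(X_A)$, and write
$$y_j=PX_j,\qquad M=\sum_jw_jy_jy_j^T,\qquad\langle y,y'\rangle=y^TM^{-1}y',\qquad |y|^2=\langle y,y\rangle .$$
The inner products $\langle y_j,y_l\rangle$ do not depend on the choice of $P$. The weights *cover* the data if $y_jy_j^T\preceq M$, that is $|y_j|\le1$, for all $j$. This property persists when $A$ grows.

The one-pass routine $\mathrm{Round}(\sigma)$ first multiplies all weights by $\sigma$ and sets $U=\emptyset$. Whenever a column has $|y_j|>1$ for the current $M$, it adds 1 to $w_j$ and puts $j$ in $U$. Members of $U$ are called *probes*, and their columns are stored.

After this pass, let $f(y)=(\langle y_s,y\rangle)_{s\in U}$. The *signature* $g_j$ is $f(y_j)$ with its entries rounded toward zero to multiples of $\theta$. A *test* is a vector $\varphi\in\mathbb R_+^U$ whose entries are multiples of $\theta$ and sum to at most $\lambda$. The weights now cover the data, and $\sum_lw_l\langle y_l,y\rangle^2=|y|^2$. Hence
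$$\|g_j\|_2\le\|f(y_j)\|_2\le1,\qquad|\varphi\cdot(f(y_j)-g_j)|\le\lambda\theta\le\epsilon_0/4,\qquad|\varphi\cdot f(y)|\le\lambda|y|. \tag{1}$$
Signatures and tests each have at most $L/2$ non-zero entries.

### 2.1 Algorithm Description and Correctness Result

> **Algorithm 1: Streaming anchor selection**
>
> **Initialize:** Set $A=\emptyset$ and, in one pass, give every column a weight in $[1,2)$. While the total weight $\Omega$ exceeds $\lambda r$, call $\mathrm{Round}(r/\Omega)$.
>
> **While** $|A|<r$:
>
> 1. **Rounding Step.** Call $\mathrm{Round}(\epsilon_0/(4\lambda^2))$.
> 2. **Sieve Step.** Run Algorithm 2.
> 3. **Detection Step.** In one pass, find for every connected test $\psi$ a column maximizing $\Phi_\psi(y_j)=\psi\cdot f(y_j)+\epsilon_0|y_j|^2$. Call it a *winner* if the maximum is at least $\epsilon_2$.
> 4. **Projection Step.** Add to $A$ a maximal set of winners whose vectors $y_j$ are pairwise more than $4\delta$ apart in $|\cdot|$. Recompute $P$.
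>
> **Output:** In one more pass, find for each row $c$ of $X_A^{-1}$ an index maximizing $c\cdot X_j$.

> **Algorithm 2: The sieve (one pass)**
>
> Keep an initially empty list of *recorded* columns $u$, each with its signature $g_u$ and a set $E_u\subseteq U$. A probe is a *hub* once it lies in $\Delta$ of these sets. Two probes are *adjacent* if some $E_u$ contains both. A test is *connected* if its support is non-empty, contains no hub, and induces a connected subgraph.
>
> **For** each column $j$, look for a connected test $\varphi$ with
> $$\varphi\cdot g_u\ge-\epsilon_0\ \text{ for all recorded }u,\qquad\varphi\cdot g_j<-\epsilon_1 .$$
> If there is one, record $j$, and let $E_j$ consist of the current non-hubs in $\mathrm{supp}\,\varphi\cup\mathrm{supp}\,g_j$.

The first four lemmas control the memory and do not use separability.

**Lemma 2.1.** *Suppose that the weights cover the data, the $y_j$ span $\mathbb R^{k'}$, $k\ge k'$ and $0<\sigma\le1$. After $\mathrm{Round}(\sigma)$ the weights cover the data and $|U|\le2k(1+\log_2(1/\sigma))$.*

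*Proof.* Each column is covered once it has been processed, and $M$ only increases afterwards. Let $M_0$ be the matrix before the call. Every addition at least doubles the determinant, and $y_j^TM_0^{-1}y_j\le1$. The AM–GM inequality for eigenvalues gives
$$2^{|U|}\le\frac{\det M}{\det(\sigma M_0)}\le\Big(1+\frac{|U|}{\sigma k'}\Big)^{k'}\le\Big(1+\frac{|U|}{\sigma k}\Big)^{k}.$$
So $u=|U|/k$ satisfies $2^u\le1+u/\sigma$. This inequality is tight at $u=0$ and fails at $u=2+2\log_2(1/\sigma)$. By convexity it fails beyond that point. ∎

**Lemma 2.2.** *Let a test $\varphi$ be a sum of parts with disjoint supports, and let $\|g\|_2\le1$ and $\epsilon>0$. If $\psi\cdot g\le\epsilon$ for every part $\psi$, then $\varphi\cdot g\le2(\lambda^2\epsilon)^{1/3}$.*

*Proof.* Put $b=(\epsilon/\lambda)^{1/3}$. At most $b^{-2}$ parts meet $\{s:|g(s)|\ge b\}$, and these contribute at most $\epsilon/b^2$. The others contribute at most $\lambda b$ in total. ∎

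We also apply this lemma to $-g$. The parameters satisfy $2(\lambda^2\epsilon_0)^{1/3}\le\epsilon_1$, $\;2(\lambda^2\epsilon_1)^{1/3}\le\epsilon_2$ and $2(4\lambda^2\epsilon_2)^{1/3}<1/2$.

**Lemma 2.3.** *Let $\alpha=1/(4L4^L)$ and $\Delta_0(L,R)=(2/\alpha)(8LR/\alpha^2)^L$, where $L,R\ge1$. Let $E_1,\dots,E_N$ be non-empty subsets of $U$ of size at most $L$, with each element in at most $\Delta$ of them. If $\Delta\ge\Delta_0$ and $N\ge\Delta|U|/R>0$, then some $E_t$ is a disjoint union of sets of the form $E_t\cap E_u$ with $u<t$.*

*Proof.* Let $d(I)$ be the number of sets containing $I$. We seek an index $t$ with three properties:

1. $d(\{s\})\ge\Delta/(4R)$ for all $s\in E_t$.
2. $d(I\cup I')\ge\alpha\,d(I)d(I')/\Delta$ for all intersecting $I,I'\subseteq E_t$.
3. For every non-empty $I\subseteq E_t$, more than $\alpha d(I)$ indices $u\le t$ have $I\subseteq E_u$.

Property 1 fails for at most $|U|\Delta/(4R)\le N/4$ indices. A pair violating the inequality in property 2 affects $d(I\cup I')$ indices. So the number of indices for which that property fails is at most
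$$\frac\alpha\Delta\sum_s\Big(\sum_{I\ni s}d(I)\Big)^2\le\frac{\alpha4^L}\Delta\sum_sd(\{s\})^2\le\alpha4^LLN=\frac N4 .$$
Property 3 fails for at most $\sum_I\alpha d(I)\le\alpha2^LN\le N/4$ indices. Thus a suitable $t$ exists.

Partition $E_t$ into singletons. While there are a class $I$ and an element $s\in E_t\setminus I$ with $d(I\cup\{s\})\ge\alpha d(I)/(2L)$, merge $I$ with the class $I'$ of $s$. Property 2, applied to $I\cup\{s\}$ and $I'$, gives
$$d(I\cup I')\ge\frac{\alpha^2}{2L}\cdot\frac{d(I)d(I')}\Delta .$$
By property 1 and induction, every class satisfies
$$d(I)\ge\Delta\,(\alpha^2/(2L))^{|I|-1}(4R)^{-|I|}\ge2/\alpha .$$
Let $I$ be a final class. By property 3, more than $\alpha d(I)-1\ge\alpha d(I)/2$ earlier sets contain $I$. No merge is possible, so at most $\alpha d(I)/2$ sets contain both $I$ and another element of $E_t$. Hence some earlier set meets $E_t$ exactly in $I$. ∎

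**Lemma 2.4.** *The sieve records at most $\Delta|U|\theta/(\lambda L)$ columns and creates at most $\theta|U|/\lambda$ hubs. At all times there are at most $|U|\exp(\lambda^{O(1)})$ connected tests.*

*Proof.* Each $E_j$ has size at most $L$, and each probe lies in at most $\Delta$ of these sets. Suppose that more columns are recorded than claimed. Color each probe independently with a uniformly random multiple of $\theta$ in $[-1,1]$. Retain a recorded column $j$ if $g_j$ agrees with the coloring on $E_j$. This has probability at least $(\theta/3)^L$, so some coloring retains more than $\Delta|U|/R$ columns.

Apply Lemma 2.3 to the retained sets in order of arrival. Let $t$ be the resulting column, $\varphi$ the test that caused it to be recorded, and $I=E_t\cap E_u$ one of the classes. No probe of $\mathrm{supp}\,\varphi$ was a hub when $u$ arrived, so $\mathrm{supp}\,\varphi\cap\mathrm{supp}\,g_u\subseteq I$. Also $g_u=g_t$ on $I$. Therefore
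$$\sum_{s\in I}\varphi(s)g_t(s)=\varphi\cdot g_u\ge-\epsilon_0 .$$
Lemma 2.2 gives $\varphi\cdot g_t\ge-\epsilon_1$, contradicting the recording rule.

The number of hubs is at most $L/\Delta$ times the number of recorded columns. Finally, the graph has degree at most $\Delta L$. A connected set of size at most $L$ is traced by a walk of length at most $2L$, so there are at most $|U|(\Delta L+1)^{2L}$ such sets. Each supports at most $L^L$ tests. ∎

We now analyze one iteration, assuming $\nu\le\delta^3$. The following **invariant** will hold at its start, for a real number $k\le r$.

- The vectors $x_j$, $j\in A$, are within $\ell_1$-distance $\delta$ of distinct unit vectors $e_i$. The set $J\subseteq[r]$ of remaining indices has size at most $k$.
- The weights cover the data and have total at most $\lambda k$.

By Lemma 2.1, the Rounding Step gives $|U|=O(k\log\lambda)$. Since $\lambda$ is large,
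$$k+2|U|\le\sqrt\lambda\,k,\qquad \sum_jw_j\le\sqrt\lambda\,k\le\lambda r. \tag{2}$$

For the analysis take $P=QW^{-1}$, where $Q:\mathbb R^r\to\mathbb R^J$ annihilates $x_j$ for $j\in A$ and fixes $e_i$ for $i\in J$. These $r$ vectors form a basis because $\delta<1$. Put $v_i=Qe_i$ and $v_0=0$. For $i\notin J$ we have $\|v_i\|_1\le\delta\|Q\|_{1\to1}$. It follows that $\|Q\|_{1\to1}=1$, that $\|v_i\|_1\le\delta$ for $i\notin J$, and that
$$\|y_j-h_j|_J\|_1\le2\delta. \tag{3}$$
For $i\in J$, the vector $y_{a(i)}$ is within $\ell_1$-distance $\nu$ of $e_i$. So the $y_j$ span $\mathbb R^J$, and $\max_{i\in J}|e_i|\le1+\nu\max_{i\in J}|e_i|$. Also $\mathrm{tr}\,M\le4\lambda r$. Thus every $y\in\mathbb R^J$ satisfies
$$\frac{\|y\|_2}{2\sqrt{\lambda r}}\le|y|\le2\|y\|_1. \tag{4}$$

**Lemma 2.5.** *For every winner $j$ there is $l\in J$ with $h_j(l)\ge1-\delta/4$ and $\|x_j-e_l\|_1\le\delta$.*

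*Proof.* Let $\Phi$ be the score that $j$ maximizes. By (1) and (4), $|\Phi(y_u)-\Phi(Qh_u)|\le3\lambda\nu$ for every column $u$. Comparing $j$ with the columns $a(i)$, and using $\Phi(y_j)>0=\Phi(v_0)$, we get $\Phi(v_i)\le\Phi(y_j)+3\lambda\nu$ for $0\le i\le r$.

Extend $h_j$ to a probability vector $h$ on $\{0,\dots,r\}$. Put $\bar y=Qh_j$ and $V=\sum_ih(i)|v_i-\bar y|^2$. Then
$$\epsilon_0V=\sum_ih(i)\Phi(v_i)-\Phi(\bar y)\le6\lambda\nu ,$$
so $V\le\delta^2$. Let $v_l$ be the nearest of the $v_i$ to $\bar y$, so that $|v_l-\bar y|\le\delta$. If $l\notin J$, then $|y_j|\le5\delta$ and $\Phi(y_j)\le5\lambda\delta+\epsilon_0<\epsilon_2$, which is impossible for a winner. Hence $l\in J$.

For $i\ne l$ we have $\|v_i-v_l\|_2\ge1/2$. By (4), $|v_i-\bar y|\ge|v_i-v_l|/2\ge1/(8\sqrt{\lambda r})$. Therefore $1-h(l)\le64\lambda rV\le\delta/4$, and $\|x_j-e_l\|_1\le2(1-h(l))+\nu\le\delta$. ∎

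We say that such a winner *represents* $l$.

**Lemma 2.6.** *All but at most $k/\sqrt\lambda$ indices in $J$ are represented by a winner.*

*Proof.* Write the weights as $w=w'+\mathbf 1_U$. The inherited part $w'$ has total at most $\epsilon_0k/(4\lambda)$. For $i\in J$, let $\varphi^i$ be the vector $(h_s(i))_{s\in U}$ rounded down to multiples of $\theta$. Call $i$ *good* if
$$\sum_{s\in U}h_s(i)\le\lambda,\qquad\sum_lw'_lh_l(i)\le\epsilon_0/4,$$
and $\mathrm{supp}\,\varphi^i$ contains no hub at the end of the sieve.

The columns of $H$ sum to at most 1. So the first condition excludes at most $|U|/\lambda$ indices and the second at most $k/\lambda$. Each probe lies in the support of at most $1/\theta$ vectors $\varphi^i$, so by Lemma 2.4 the third excludes at most $|U|/\lambda$. By (2), at most $k/\sqrt\lambda$ indices are not good. Fix a good $i$ and write $\varphi=\varphi^i$, which is a test.

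*The test approximates coordinate $i$.* We claim that
$$|\varphi\cdot g_j-h_j(i)|\le\epsilon_0\quad\text{for every column }j. \tag{5}$$
Take coordinate $i$ of the identity $y_j=\sum_lw_l\langle y_l,y_j\rangle y_l$ and make four replacements, each costing at most $\epsilon_0/4$.

- Replace $y_j(i)$ and all $y_l(i)$ by $h_j(i)$ and $h_l(i)$. By (2) and (3) this costs at most $4\delta\lambda r$.
- Drop $w'$, using $|\langle y_l,y_j\rangle|\le1$ and the second condition.
- Round the coefficients $h_s(i)$. The rounding errors have $\ell_2$-norm at most $\sqrt{\theta\lambda}$, and $\|f(y_j)\|_2\le1$.
- Replace $f(y_j)$ by $g_j$, using (1).

*Its parts are nearly non-negative.* At any moment of the sieve, split $\varphi$ into parts along the components of the graph induced on its support. Each part is a connected test, and parts only merge as time passes. For a recorded $u$, the set $\mathrm{supp}\,g_u\cap\mathrm{supp}\,\varphi$ lies in $E_u$ and hence in one component. So any sum of parts has inner product $0$ or $\varphi\cdot g_u$ with $g_u$. By (5), this is at least $-\epsilon_0$.

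If column $j$ was not recorded, then every part present at its arrival had inner product at least $-\epsilon_1$ with $g_j$. Let $\psi$ be a final part. Then $\varphi-\psi$ is a sum of those earlier parts, and Lemma 2.2 gives $(\varphi-\psi)\cdot g_j\ge-\epsilon_2$. The previous paragraph gives the same bound for recorded columns. With (5),
$$\psi\cdot g_j\le h_j(i)+\epsilon_0+\epsilon_2\quad\text{for every column }j. \tag{6}$$

*One part exposes the anchor.* By (5), $\varphi\cdot g_{a(i)}>1/2$. By Lemma 2.2, some final part $\psi$ has $\psi\cdot g_{a(i)}>4\epsilon_2$. Thus the maximum of $\Phi_\psi$ is at least $3\epsilon_2$, and $\psi$ produces a winner $j$. If $j$ did not represent $i$, then $h_j(i)\le\delta$, and (1) and (6) would give $\Phi_\psi(y_j)\le\delta+\epsilon_2+3\epsilon_0<3\epsilon_2$. So $j$ represents $i$. ∎

**Theorem 2.1.** *In the near-separable model above, suppose that $\nu\le(16r\lambda^{48})^{-3}$. Then Algorithm 1 outputs indices $j_1,\dots,j_r$ which, suitably ordered, satisfy*
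$$\|W^{-1}X_{j_i}-e_i\|_1\le6\nu\qquad(1\le i\le r).$$
*It makes at most $6\log r/\log\lambda+O(\log^*n)$ passes. If each column is a vector of $B$-bit integers divided by a $B$-bit integer, then its memory in bits and its time per column are at most $\mathrm{poly}(r,B,\log n)\exp(\lambda^{O(1)})$.*

*Proof.* The assumption says that $\nu\le\delta^3$. By Lemma 2.1, each call during initialization replaces the ratio $\Omega/r$ by at most $3+2\log_2(\Omega/r)$. After $O(\log^*n)$ passes, the invariant holds with $k=r$.

By (4), winners representing the same index are within $4\delta$ of each other. Winners representing different indices are at least $1/(2\sqrt{\lambda r})>4\delta$ apart. The Projection Step therefore adds exactly one column for each represented index. By Lemma 2.6 and (2), the invariant then holds with $k/\sqrt\lambda$ in place of $k$. So there are at most $1+2\log r/\log\lambda$ iterations, of three passes each.

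At the end, after reordering, $W^{-1}X_A=I+E$ with $\|E\|_{1\to1}\le\delta$. Row $i$ of $(I+E)^{-1}$ is a vector $c$ with $\|c-e_i\|_\infty\le2\delta$, and the last pass maximizes $c\cdot x_j$. Comparing the maximizer $j$ with $a(i)$ gives
$$(1-4\delta)(1-h_j(i))\le2(1+2\delta)\nu .$$
Hence $\|x_j-e_i\|_1\le2(1-h_j(i))+\nu\le6\nu$.

Lemmas 2.1 and 2.4 bound the number of stored columns and tests, and the tests can be enumerated through the walks used in Lemma 2.4. To bound bit lengths, choose the initial $w_j\in[1,2)$ so that $w_j/q_j^2$ is a power of two, where $q_j$ is the denominator of column $j$. The initial matrix $\sum_jw_jX_jX_j^T$ then has entries of $O(B+\log n)$ bits. It later undergoes only $\mathrm{poly}(r,\log n,\log\lambda)$ scalings and rank-one updates. All other quantities come from it and from stored columns by rational linear algebra. ∎

**Remarks:** (1) When $\nu=0$ the output is exact, however ill-conditioned $W$ is. (2) Repeated and nearly repeated anchors are allowed, and $\nu$ need not be known. (3) For constant $\lambda$, the main loop stores $O(r)$ columns and makes $O(\log r)$ passes.

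## 3 A Matching Lower Bound

**An informal description:** Every node of a tree points to one of its children, and we encode each pointer by a block of columns. The blocks along the path from the root will be the anchors. Every other block must lie in their hull, although it is written without knowledge of the path.

We build such a family recursively. With $q$ levels, each level multiplies the dimension by $\mathrm{poly}(q)\log t$, where $t$ is the arity. For this the norms must grow by only a factor $1+O(1/q)$ per level. We achieve that by copying each subtree through the *non-linear* map $v\mapsto(v,|v|)$. The map does not preserve conic combinations, but by the triangle inequality its defect has a known sign, so additional anchors can absorb it.

**Notation:** In this section $|\cdot|$ is the entrywise absolute value, inequalities between vectors are entrywise, and $\|\cdot\|$ is the $\ell_1$-norm or its induced matrix norm. Symbols from Section 2 are reused. Fix integers $q\ge2$ and $\ell\ge1$, and put
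$$t=2^\ell,\qquad\beta=\frac1{1000q^2},\qquad\gamma=\beta^2,\qquad s=\frac{4\ell}\gamma,\qquad D=\frac{12s}\gamma=O(q^8\ell).$$

### 3.1 A Tree of Simplices

**Lemma 3.1.** *There are sets $I_1,\dots,I_t\subseteq[D]$ of size $s$ whose pairwise intersections have size at most $\gamma s/2$.*

*Proof.* Split $[D]$ into $s$ equal blocks, and let each set choose one uniformly random element from each block. The size of an intersection is binomial with mean $\gamma s/12$. It exceeds $\gamma s/2=2\ell$ with probability at most $(e/6)^{2\ell}\le t^{-2}$. Take a union bound over pairs. ∎

A *scheme of depth $j$* in $\mathbb R^d$ assigns a list of vectors $V(u)$ to every string $u$ over $[t]$ of length $1,\dots,j$. For $\pi\in[t]^j$, let $B(\pi)$ consist of the lists of all non-empty prefixes of $\pi$. We require three properties.

- **(S1)** Each $B(\pi)$ is a basis of $\mathbb R^d$, and all vectors of the scheme have norm at most $K_j=1+j/q$.

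The *cost* of a vector with respect to $\pi$ is the sum of its coefficients in $B(\pi)$.

- **(S2)** If the parent of $u$ is not a prefix of $\pi$, then every vector of $V(u)$ lies in $\mathrm{cone}\,B(\pi)$ and has cost at most $1-1/(8q)+2j\beta$.
- **(S3)** There is a matrix $T$ with $\|T\|\le3+7j\beta$ such that, for all $i$ and $\pi$, both vectors $Te_i\pm e_i$ lie in $\mathrm{cone}\,B(\pi)$ and have cost at most $\mu_j=10/\beta+81j$.

For $j\le q$ we have $K_j\le2$, $\|T\|\le4$ and $\mu_j\le20/\beta$, and the cost in (S2) is less than 1. Taking non-negative combinations in (S3) shows that
$$|f|\le g\quad\Longrightarrow\quad Tg+f\in\mathrm{cone}\,B(\pi),\ \text{ with cost at most }\mu_j\|g\|. \tag{7}$$

**Lemma 3.2.** *For $1\le j\le q$ there is a scheme of depth $j$ in dimension $(2D+2)^{j-1}$.*

*Proof.* For $j=1$ take $d=1$, $V(a)=\{1\}$ for all $a$, and $T=1$. Suppose that a scheme of depth $j<q$ is given in $\mathbb R^d$. Put
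$$G=|T|+2I,\qquad \rho=K_j+\frac1{2q},\qquad y_a=\frac{\mathbf 1_{I_a}}s .$$
Then $\|G\|\le6$ and $1\le\rho\le2$.

*The construction.* The new space consists of tuples $w=(x,z,f_1,b_1,\dots,f_D,b_D)$ of vectors in $\mathbb R^d$, with norm
$$\|w\|=\|x\|+\sum_l\|f_l\|+\beta\Big(\|z\|+\sum_l\|b_l\|\Big).$$
This is the $\ell_1$-norm in the coordinates $(x,\beta z,f_l,\beta b_l)$, which are the ones passed to the next level. For each $a\in[t]$ define the *$a$-coordinates* of $w$ by
$$\xi=x+\sum_{l\in I_a}f_l+\gamma T\sum_{l\notin I_a}b_l,\qquad\zeta=z-\sum_{l\in I_a}b_l+\gamma G\sum_{l\notin I_a}b_l,$$
$$f_l'=f_l-y_a(l)\,\xi,\qquad b_l'=b_l+y_a(l)\,\zeta .$$
This change of coordinates is a composition of two shears, so it is invertible.

For $v\in\mathbb R^d$, let $\Lambda_av$ be the tuple with $x=z=0$, $f_l=y_a(l)v$ and $b_l=y_a(l)|v|$. Its $a$-coordinates are $\xi=v$, $\zeta=-|v|$ and $f'=b'=0$. For non-empty $u$, set $V'(au)=\Lambda_aV(u)$.

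Let $\rho_l=\rho/2$ for $l\in I_a$ and $\rho_l=\rho$ otherwise. The list $V'(a)$ contains two kinds of vectors, specified by their non-zero $a$-coordinates:
$$\zeta=e_i/\beta\quad(i\in[d]),\qquad\qquad(f_l',b_l')=\rho_l(\pm e_i,e_i)\quad(i\in[d],\ l\in[D]).$$

*Property (S1).* In $a$-coordinates, $V'(a)$ is a basis of $\{\xi=0\}$, and the $\xi$-parts of $\Lambda_aB(\pi)$ form a basis of $\mathbb R^d$. So $B'(a\pi)$ is a basis. The norms are as follows.

- The copy $\Lambda_av$ has norm $(1+\beta)\|v\|$.
- A vector of the first kind has $b_l=-y_a(l)e_i/\beta$ and all other components zero. Its norm is 1.
- A vector of the second kind has $(f_l,b_l)=\rho_l(\pm e_i,e_i)$. If $l\in I_a$, then $(x,z)=\rho_l(\mp e_i,e_i)$ and the norm is $\rho(1+\beta)$. Otherwise $(x,z)=-\gamma\rho(Te_i,Ge_i)$ and the norm is at most $\rho(1+2\beta)$.

All of these are at most $K_{j+1}$.

*A membership criterion.* Fix a path $a\pi$. Suppose that $\xi=\sum_{v\in B(\pi)}c_vv$ with all $c_v\ge0$, and let $c=\sum_vc_v$. The $a$-coordinates of $w-\sum_vc_v\Lambda_av$ are
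$$\Big(0,\ \zeta+\sum_vc_v|v|,\ f',\ b'\Big).$$
Since $\sum_vc_v|v|\ge|\xi|$, the tuple $w$ lies in $\mathrm{cone}\,B'(a\pi)$ provided that $\zeta\ge-|\xi|$ and $b_l'\ge|f_l'|$ for all $l$. Its cost is then at most
$$(1+2\beta)c+\beta\,\mathbf 1^T\zeta+\sum_l\|b_l'\|/\rho_l. \tag{8}$$
In particular, it suffices that $\zeta\ge|\xi|$ and $b_l\ge|f_l|$ for all $l$. In that case the cost is at most
$$(1+2\beta)c+3\|\zeta\|+\sum_l\|b_l\|/\rho_l. \tag{9}$$

*Property (S2).* There are two cases. First let $w=\Lambda_av$, where $v\in V(u)$ and the parent of $u$ is not a prefix of $\pi$. By (8), $w$ lies in the cone, and its cost exceeds that of $v$ by at most $2\beta$.

Next let $w=\Lambda_{a'}v$, where $a'\ne a$ and $v$ is any vector of the old scheme. Put $\omega=|I_a\cap I_{a'}|/s$, so that $\omega\le\gamma/2\le\gamma(1-\omega)$. Then
$$\xi=\omega v+\gamma(1-\omega)T|v|,\qquad\zeta=-\omega|v|+\gamma(1-\omega)G|v|\ \ge\ |\xi| .$$
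By (7), $\xi\in\mathrm{cone}\,B(\pi)$ with cost at most $2\gamma\mu_j\le40\beta$. Also $\|\zeta\|\le12\gamma$, $\;b_l=|f_l|$, and
$$\sum_l\frac{\|b_l\|}{\rho_l}=\frac{(1+\omega)\|v\|}\rho\le1-\frac1{4q}+\gamma .$$
By (9), $w$ lies in the cone with cost at most $1-1/(4q)+42\beta\le1-1/(8q)$.

*Property (S3).* We define $T'e$ for each coordinate vector $e$ of norm 1. Components not listed are zero.

| $e$ | $T'e$ | $\|T'e\|$ at most |
|---|---|---|
| $x=e_i$ | $x=Te_i,\ z=Ge_i$ | $\lVert T\rVert+6\beta$ |
| $f_l=e_i$ | $x=Te_i,\ z=Ge_i,\ b_l=e_i$ | $\lVert T\rVert+7\beta$ |
| $z=e_i/\beta$ | $z=e_i/\beta$ | $1$ |
| $b_l=e_i/\beta$ | $z=2e_i/\beta,\ b_l=e_i/\beta$ | $3$ |

Every vector $T'e\pm e$ satisfies $b_l\ge|f_l|$ for all $l$. In the first two rows, $(\xi,\zeta)$ is one of
$$(Te_i\pm e_i,\ Ge_i),\qquad(Te_i\pm e_i,\ Ge_i-e_i),\qquad(1+\gamma)(Te_i,\ Ge_i).$$
Each has $\xi\in\mathrm{cone}\,B(\pi)$ and $\zeta\ge|\xi|$. By (9), the cost is at most $(1+3\beta)\mu_j+21\le\mu_j+81$.

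In the last two rows, $(\xi,\zeta)$ is one of
$$(0,0),\qquad(0,\ 2e_i/\beta),\qquad(2\beta Te_i,\ 2e_i/\beta+2\beta Ge_i).$$
The corresponding sums $\sum_l\|b_l\|/\rho_l$ are at most $4/\beta$, $0$ and $2/\beta$. Again (9) applies, and the cost is at most $8/\beta+42\le\mu_{j+1}$. ∎

Two further facts follow from the construction. First, the size of $V(u)$ depends only on the length of $u$, and for full-length strings $V(u)$ is a single non-zero vector. Second, each level multiplies a common denominator of the vectors and of $T$ by $4qs/(\beta\gamma)\le D^2$. So a scheme in dimension $d$ has a common denominator of at most $d^2$.

### 3.2 Reduction from Pointer Jumping

In *tree pointer jumping*, a complete $t$-ary tree has $k\ge2$ layers, with the leaves in layer 1. Player 1 holds a bit for each leaf. Player $i>1$ holds a pointer to a child for each node of layer $i$. In every round, players $1,\dots,k$ broadcast in this order. They must output the bit at the end of the path from the root.

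We use the following theorem of Chakrabarti, Cormode and McGregor, in the form stated by Chakrabarti and Wirth (2016, Theorem 3.2): *a public-coin protocol with $k-1$ rounds and success probability $2/3$ must communicate $\Omega(t/k^2)$ bits in some round.*

**Theorem 3.1.** *There is a constant $c_0$ such that the following holds for all positive integers $p,\ell,r$ with $r\ge(c_0p^8\ell)^{p+1}$. A randomized $p$-pass algorithm that finds the anchors of full-rank separable $r\times n$ matrices with $r$ anchors, with probability at least $2/3$, needs $\Omega(2^\ell/p^3)$ bits of memory. This holds even if $n\le r2^{(p+2)\ell}$ and all entries are integers in $[0,4r^2]$.*

*Proof.* Take $q=p+2$ and the scheme of depth $q$ from Lemma 3.2. For large $c_0$, its dimension $d=(2D+2)^{p+1}$ is less than $r$. Encode a vector $v$ by the column $(1,\,v+2\cdot\mathbf 1)\in[0,4]^{d+1}$. This encoding preserves convex combinations.

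Given a pointer jumping instance with $p+1$ layers, identify its nodes with the strings of length at most $p$. Define $g(u)\in[t]$ to be the pointer at $u$ if $u$ has length less than $p$, one plus the leaf bit if $u$ has length $p$, and 1 if $u$ has length $p+1$. Following $g$ from the empty string gives a path $\pi\in[t]^q$.

The stream consists of the encoded origin, followed by the encoded lists $V(u\,g(u))$ for all strings $u$ of length at most $p+1$, in a fixed order of decreasing length. The origin and the lists for length $p+1$ are public, and player 1 supplies them. Each remaining list is determined by one player's input, and the players occur in speaking order.

The lists for which $u$ is a prefix of $\pi$ make up $B(\pi)$. By (S2), every other vector is a convex combination of $B(\pi)$ and the origin. So the matrix is full-rank separable with $d+1$ anchors. Adjoin a public identity block to reach $r$ rows and $r$ anchors, and multiply by the common denominator. The entries are now integers in $[0,4r^2]$, and $n\le rt^q$.

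Consider the columns for the strings $u$ of length $p+1$, one for each string. Vectors off the path have cost less than 1, so none of them duplicates a member of $B(\pi)$. The columns under consideration also differ from the encoded origin. Hence a correct output contains exactly one of them, the one for which $u$ is a prefix of $\pi$. Its index determines $u$, and the last symbol of $u$ is one plus the required bit.

The players simulate a $p$-pass algorithm with memory $S$ by broadcasting its state. This takes $p$ rounds with at most $(p+1)S$ bits in each. Therefore $(p+1)S=\Omega(t/(p+1)^2)$. ∎

*Proof of Theorem 1.1.* For the upper bound, reduce to the model of Section 2 and apply Theorem 2.1 with $\nu=0$ and $\lambda=\lfloor(\log S)^c\rfloor$. For a small constant $c$ and a large constant $C$, both factors in the memory bound are at most $\sqrt S$. Since $n\le2^r$, three calls during initialization bring $\Omega/r$ down to $O(\log\log r)\le\lambda$. The total number of passes is therefore $O(1+\log r/\log\lambda)=O(\log r/\log\log S)$.

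For the lower bound, suppose that $p$ passes suffice. We may assume $p\le\log r\le\log S$. Choose $\ell=O(\log S)$ large enough that the bound of Theorem 3.1 exceeds $S$. If $r\ge(c_0p^8\ell)^{p+1}$, then the hard instances have $n\le2^r$ and entries below $2^r$, a contradiction. Hence $r<(c_0p^8\ell)^{p+1}=(\log S)^{O(p)}$, which gives $p=\Omega(\log r/\log\log S)$. ∎

**Remarks:** (1) The hard instances are not badly conditioned. By (S1) and (S3), $\|B(\pi)\|\le2$ and $\|B(\pi)^{-1}\|\le20/\beta$, so the anchor matrix has condition number $r^{O(1)}$. (2) The proof is a communication bound. It therefore also limits the number of rounds of a distributed-memory algorithm whose columns are divided among $p+1$ machines. (3) For polynomial memory, the hard instances have $r^{O(\log r/\log\log r)}$ columns. We do not claim the lower bound for $n=\mathrm{poly}(r)$.

## 4 Conclusions and Future Work

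With linearly independent anchors, worst-case column order and a sufficiently large polynomial memory, separable NMF has pass complexity $\Theta(\log r/\log\log r)$ on the inputs of Theorem 1.1. More memory helps only through $\log\log S$. Our constants are large and we report no experiments. We leave open the optimal noise level at this number of passes, the case of polynomially many columns, and the extension to linearly dependent anchors or streamed rows.
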